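\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{tm}{Theorem}[section]
\newtheorem{lem}[tm]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[tm]{Assumption}
\newtheorem{df}[tm]{Definition}
\newtheorem{exmp}[tm]{Example}
\newtheorem{rk}[tm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title{Time-changed Controllability Problem and its Threshold at Index One Half}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider linear control systems with constant coefficients in which one drift runs in calendar time and another runs with the inverse of an $\alpha$-stable subordinator. We determine when unconstrained controls that do not anticipate this clock can bring every state to zero with probability arbitrarily close to one. For $\alpha>1/2$ the answer is the rank condition that applies when the clock is known in advance. For $\alpha\le1/2$ it is a stricter condition, in which the order of the two drift matrices matters. Approximate null controllability in probability is characterized by the first condition for $\alpha\geq1/2$ and by the second for $\alpha<1/2$, also under additive time-changed L\'evy noise. A local sufficient condition is given for nonlinear systems without noise.
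\end{abstract}

\maketitle

\section{Introduction}

Before choosing the best way to reach a target, a decision maker needs to know whether it can be reached at all. For linear systems in ordinary time this is settled by Kalman's rank condition. Some systems, however, run on two clocks. Interest accrues every day, while an illiquid asset can be traded only when its market is active. A standard model for the second clock is the inverse $E_t$ of a stable subordinator, which stands still on random intervals called traps.

Nane and Ni \cite{NN} studied optimal control of equations with both $dt$ and $dE_t$ terms. Their filtration contains the whole path of $E$, and the feedback gain of their linear regulator depends on $E_T-E_t$, the amount of activity still to come. Zhang and Chen obtained maximum principles for controls without this foresight, first for subordinators with positive drift \cite{ZC1} and then for all strictly increasing subordinators \cite{ZC2}. They also developed dynamic programming \cite{ZC3}. These works concern optimality. We ask whether knowledge of the clock changes which systems can be controlled.

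The closest controllability results known to us concern other dynamics. Sun, Ge and Lee \cite{SGL} treat switched linear systems in which the controller chooses the switching. Goreac and Martinez \cite{GM} give algebraic criteria under Markov switching, and Goreac \cite{G} shows that exact and approximate null controllability can differ there. L\"u and Wang \cite{LW} give a Kalman-type classification for linear It\^o systems. None of these models has a singular clock with infinitely many traps in a bounded interval.

Specifically, we consider
\begin{equation}\label{sys}
dX(t)=\big(A_0X(t)+B_0u(t)\big)dt+\big(A_1X(t)+B_1u(t)\big)dE_t,\qquad X(0)=x\in\R^n,
\end{equation}
where $A_i,B_i$ are constant real matrices, $u(t)\in\R^m$ is unconstrained, and $E$ is the inverse of a stable subordinator of index $\alpha\in(0,1)$. Let $\cK$ be the smallest subspace that contains the ranges of $B_0$ and $B_1$ and is invariant under $A_0$ and $A_1$. Put
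\begin{equation}
\cK_0=\sum_{j=0}^{n-1}\ran(A_0^jB_0),\qquad
\cR=\sum_{i=0}^{n-1}A_1^i\big(\cK_0+\ran B_1\big)\subset\cK .
\end{equation}
We prove that the following conditions are necessary and sufficient for steering every state to zero. In the last two rows, success is required with probability arbitrarily close to one, and no moment condition is placed on the controls.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|ccc}
 & $\alpha<1/2$ & $\alpha=1/2$ & $\alpha>1/2$\\ \hline
exactly, knowing the clock in advance & $\cK=\R^n$ & $\cK=\R^n$ & $\cK=\R^n$\\
approximately, without anticipation & $\cR=\R^n$ & $\cK=\R^n$ & $\cK=\R^n$\\
exactly, without anticipation & $\cR=\R^n$ & $\cR=\R^n$ & $\cK=\R^n$
\end{tabular}
\end{center}
If $\alpha\le1/2$ and $\cR\neq\R^n$, then from every state outside a proper subspace, every non-anticipating control has probability zero of ever reaching the origin. If moreover $\alpha<1/2$ and $n\ge2$, the probability of coming within $\varepsilon$ of it by a fixed time is at most $\varepsilon^{(1-2\alpha)/(n-1)-o(1)}$. This exponent is attained in each dimension.

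The threshold can be seen in the double integrator $dX_1=X_2\,dt$, $dX_2=u\,dE_t$. Suppose the controller aims at the origin and brakes at the first opportunity after passing it. The distance to the origin is then multiplied by a normalized overshoot of the subordinator. Products of independent overshoots tend to zero exactly when $\alpha>1/2$. This mechanism is known from oscillating random walks, see Kemperman \cite{K}, Rogozin and Foss \cite{RF}, B\"ottcher \cite{Bo}, and Menshikov, Petritis and Wade \cite{MPW}. What we prove is that no strategy beats this threshold, and that it is the only new obstruction for arbitrary matrices.

Several other ideas are borrowed. The impossibility proof combines a Hautus eigenvector with an estimate over the zeros of an entire function, of the kind used for the classical $\cos\pi\rho$ theorem. The construction of controls adapts the saturation method of geometric control \cite{J}, followed by an iteration on shrinking intervals in the manner of Lebeau and Robbiano \cite{LR}.

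Section 2 gives the setting and two lemmas. Section 3 proves the classification. Section 4 treats additive L\'evy noise and nonlinear drifts. Both of these sections end with an example.

\section{Preliminaries}

Let $(\cH_s)$ be a filtration satisfying the usual hypotheses, and let $D$ be an $(\cH_s)$-subordinator with $\E e^{-\lambda D(s)}=e^{-s\lambda^\alpha}$. Its L\'evy measure and its inverse are
\[
\Pi(dh)=\frac{\alpha}{\Gamma(1-\alpha)}h^{-1-\alpha}dh,\qquad E_t=\inf\{s:D(s)>t\}.
\]
We use the following standard facts, see \cite[Chapter III]{Be} and \cite{JK}. The process $E$ is continuous, and positive for $t>0$. It is constant on the \emph{traps} $[D(s-),D(s)]$, $\Delta D(s)>0$, which cover Lebesgue almost every time. Thus $dE_t$ and $dt$ are mutually singular. The variable $E_t$ has the law of $t^\alpha E_1$, has no atoms for $t>0$, and has all exponential moments. Also $\PP(D(s)>r)\le Csr^{-\alpha}$, so
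\begin{equation}\label{tail}
\PP\big(D(s)>s^{2-\alpha}\big)\le Cs^{(1-\alpha)^2}.
\end{equation}
For every $h>0$ the normalized overshoot $\xi=(D(E_h)-h)/h$ satisfies
\begin{equation}\label{over}
\PP(\xi\in dy)=\frac{\sin\pi\alpha}{\pi}\,\frac{y^{-\alpha}}{1+y}\,dy,\qquad
\E\xi^\gamma=\frac{\sin\pi\alpha}{\sin\pi(\alpha-\gamma)}\quad(\alpha-1<\gamma<\alpha).
\end{equation}
The constants $C$, and those implied by $O(\cdot)$, are deterministic and may change from line to line.

\begin{assumption}\label{na}
(Non-anticipation) The controller's filtration $(\cF_t)$ satisfies the usual hypotheses, $E$ is adapted to it, and $\cF_t\subset\cH_{E_t}$.
\end{assumption}

The smallest choice is the augmented natural filtration of $E$. The largest reveals the length of each trap as soon as it begins. Our results hold for every choice. A control is \emph{admissible} if it is $(\cF_t)$-adapted and right continuous with left limits (RCLL). We write $\cA$ for the set of admissible controls.

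Let $\tau$ be a finite $(\cF_t)$-stopping time and $G\in\cF_\tau$. Then
\[
G\cap\{E_\tau<s\}=\bigcup_{t\in\mathbb{Q}_+}G\cap\{\tau\le t\}\cap\{E_t<s\}\in\cH_s .
\]
Hence $E_\tau$ is an $(\cH_s)$-stopping time and $\cF_\tau\subset\cH_{E_\tau}$. In particular $\cF_{D(s)}\subset\cH_s$. We call $\tau$ a \emph{renewal time} if $\tau=D(E_\tau)$. Examples are $D(s)$ and $D(E_h)$. At a renewal time, the restarted clock $(E_{\tau+t}-E_\tau)_{t\ge0}$ is a copy of $E$ independent of $\cF_\tau$, by the strong Markov property. Any procedure based on the natural filtration of $E$ can therefore be started afresh at $\tau$.

Equation \eqref{sys} is solved pathwise. With $\Phi(t,r)$ the fundamental matrix of the uncontrolled equation,
\begin{equation}\label{voc}
X(t)=\Phi(t,0)x+\int_0^t\Phi(t,r)\big(B_0u(r)\,dr+B_1u(r)\,dE_r\big).
\end{equation}
Put $\chi(t)=t+E_t$, and call $d=\chi(t)-\chi(r)$ the \emph{duration} of $[r,t]$. Gronwall's inequality gives $\|\Phi(t,r)\|\le e^{Cd}$. From
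$\Phi(t,r)=e^{(E_t-E_r)A_1}+\int_r^te^{(E_t-E_w)A_1}A_0\Phi(w,r)\,dw$ we get, for $d\le1$,
\begin{equation}\label{phi}
\Phi(t,r)=I+O(d),\qquad \Phi(t,r)=e^{(E_t-E_r)A_1}+(t-r)A_0+O\big((t-r)d\big).
\end{equation}

The first lemma limits how much the traps can push a linear functional of the state toward zero, whatever the other coordinates are.

\begin{lem}\label{ineq}
(Trap Inequality) Let $\alpha\le1/2$, $n\ge2$, $T>0$ and $\theta=(1-2\alpha)/(n-1)$. For a nonzero complex row vector $\ell$, let $\cV$ be the space of functions $f(h)=\ell e^{hA_0}y$, $y\in\mathbb{C}^n$, with norm $\|f\|=\max_{[0,T]}|f|$. For $R>0$ put
\[
\Psi(z)=|z|^{-\theta}\ \text{ if }\alpha<1/2,\qquad \Psi(z)=1+\log(R/|z|)\ \text{ if }\alpha=1/2 .
\]
There is a constant $C_*>0$, independent of $R$, such that
\begin{equation}\label{key}
\int_0^T\big[\Psi(f(h))-\Psi(f(0))\big]\Pi(dh)\le C_*\Psi(f(0))
\end{equation}
for all $f\in\cV$ with $f(0)\ne0$ and $\|f\|\le R$. For each $\eta>0$, the integral of the absolute value of the integrand is bounded on $\{|f(0)|\ge\eta,\ \|f\|\le R\}$.
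\end{lem}

\begin{proof}
Put $\beta=1-2\alpha$. Let $\varphi(r)=r^{-\beta}-1$ if $\beta>0$, and $\varphi(r)=-\log r$ if $\beta=0$. We first show that
\begin{equation}\label{root}
\int_0^\infty\varphi(|1-h/z|)\,\Pi(dh)\le0\qquad\text{for all }z\in\mathbb{C}\setminus\{0\}.
\end{equation}
The function $\varphi$ decreases and $|1-h/z|\ge\big|1-h/|z|\big|$. By scaling, it suffices to show that the integral vanishes for $z=1$. If $\beta>0$, the substitution $h\mapsto1/h$ on $(1,\infty)$ gives
\[
\int_0^\infty\frac{|1-h|^{-\beta}-1}{h^{1+\alpha}}dh
=\int_0^1\frac{(1+h)(1-h)^{2\alpha-1}-1}{h^{1+\alpha}}dh-\frac1\alpha
=\Big[\frac{1-(1-h)^{2\alpha}}{\alpha h^\alpha}\Big]_0^1-\frac1\alpha=0 .
\]
If $\beta=0$, substitute $h=r^2$. The function $r^{-2}\log|1-r^2|$ has the continuous primitive
\[
(1-1/r)\log|1-r|-(1+1/r)\log(1+r),
\]
which tends to zero at $0$ and at $\infty$. This proves \eqref{root}.

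Next, there is $\rho\in(0,T]$ such that every nonzero $f\in\cV$ factors on $[0,\rho]$ as
\begin{equation}\label{fact}
\begin{gathered}
f(h)=q(h)\prod_{j=1}^k(h-z_j),\qquad 0\le k\le n-1,\quad |z_j|\le1,\\
C^{-1}\|f\|\le|q|\le C\|f\|,\qquad |q'|\le C\|f\|.
\end{gathered}
\end{equation}
Indeed, let $\|f_0\|=1$. By the Cayley--Hamilton theorem, the entire function $f_0$ vanishes at $0$ to some order $k\le n-1$. Choose $r\le1$ so that it has no zero in $0<|z|\le r$. By Rouch\'e's theorem, every $f$ near $f_0$ has exactly $k$ zeros in $|z|\le r$, all lying in $|z|<r/2$. The quotient $q$ has no zeros there, and $|q|$ is bounded above and below on $|z|=r$, uniformly for $f$ near $f_0$. The maximum principle for $q$ and $1/q$, and Cauchy's estimate, give \eqref{fact} on $|z|\le r/2$. The claim follows by compactness of the unit sphere of $\cV$.

For fixed $0<\gamma<1/(n-1)$, \eqref{fact} and H\"older's inequality give $\int_0^\rho|f|^{-\gamma}dh\le C\|f\|^{-\gamma}$. The shifts $f\mapsto f(\cdot+a)$, $|a|\le T$, are uniformly bounded automorphisms of $\cV$. Therefore
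\begin{equation}\label{neg}
\int_0^T|f(h)|^{-\gamma}dh\le C\|f\|^{-\gamma}\le C|f(0)|^{-\gamma}.
\end{equation}
This bounds the part of \eqref{key} over $[\rho,T]$. For $\alpha<1/2$ take $\gamma=\theta$. For $\alpha=1/2$ take $\gamma=1/n$, and use $\log r\le nr^{1/n}$ and $\Psi(f(0))\ge1$. The last assertion of the lemma also follows from \eqref{neg}, since on the set in question the integrand is uniformly $O(h)$ near zero.

On $[0,\rho]$ we have $|f(h)/f(0)|\ge e^{-Ch}|P(h)|$, where $P(h)=\prod_j(1-h/z_j)$. Suppose $\alpha<1/2$. Then $|f(h)/f(0)|^{-\theta}\le(1+Ch)|P(h)|^{-\theta}$. The inequality of arithmetic and geometric means, with $n-1-k$ of the factors equal to one, gives
\[
|P(h)|^{-\theta}-1\le\frac1{n-1}\sum_j\varphi(|1-h/z_j|).
\]
By \eqref{root} and $\varphi\ge-1$, the $\Pi$-integral of the right side over $[0,\rho]$ is at most $\Pi((\rho,\infty))$. The $\Pi$-integral of $h|P(h)|^{-\theta}$ over $[0,\rho]$ is also bounded, because $|z_j|\le1$ and $\alpha+\beta<1$ imply
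\[
\int_0^\rho h^{-\alpha}|1-h/z_j|^{-\beta}dh\le\int_0^\rho\Big(h^{-\alpha-\beta}+\big|h-|z_j|\big|^{-\alpha-\beta}\Big)dh\le C .
\]
This proves \eqref{key} for $\alpha<1/2$.

If $\alpha=1/2$, the integrand in \eqref{key} is at most $Ch+\sum_j\varphi(|1-h/z_j|)$ on $[0,\rho]$. By \eqref{root},
\[
\int_0^\rho\varphi(|1-h/z_j|)\Pi(dh)\le\int_\rho^\infty\log\frac{1+h}{|z_j|}\,\Pi(dh)\le C\Big(1+\log\frac1{|z_j|}\Big).
\]
Sum over $j$ and use $\prod_j|z_j|=|f(0)/q(0)|\ge|f(0)|/(CR)$.
\end{proof}

The second lemma identifies directions in which the state can be moved quickly and accurately.

\begin{df}
Let $V\subset\R^n$ be a subspace and $0<\delta\le1/2$. A \emph{$\delta$-kick} for $V$ consists of a renewal time $\tau$ and admissible controls $u_v$, $v\in V$, all based on the natural filtration of $E$. The controls are linear in $v$ and vanish on $[\tau,\infty)$. We require that, with probability at least $1-\delta$, the corresponding solutions $X_v$ started from zero satisfy
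\begin{equation}\label{kick}
\chi(\tau)\le\delta,\qquad |X_v(\tau)-v|\le\delta|v|\quad\text{for all }v\in V .
\end{equation}
We call $V$ \emph{accessible} if it has a $\delta$-kick for every $\delta$. We call it \emph{polynomially accessible} if, for some $M\geq 0$ independent of $\delta$, the requirement $\sup_t|u_v(t)|\le\delta^{-M}|v|$ can be added to \eqref{kick}.
\end{df}

A kick \emph{succeeds} if the required inequalities hold. This depends only on the clock and is known when the kick ends. A kick can be started at any renewal time, with any $v\in V$ known at that time. It succeeds with conditional probability at least $1-\delta$. By \eqref{voc} and \eqref{phi}, it then moves the current state $y$ to
\begin{equation}\label{effect}
y+v+O\big(\delta(|y|+|v|)\big).
\end{equation}

To prove accessibility, it suffices to construct for every small $a>0$ a procedure whose failure probability, duration and error are $O(a^c)$, for a fixed $c>0$. For polynomial accessibility, its control must also be bounded on success by a fixed power of $1/a$. Indeed, one takes $a$ to be a large power of $\delta$. By \eqref{effect}, performing kicks in succession shows that both properties pass to finite sums of subspaces. Thus they can be checked one vector at a time.

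\begin{lem}\label{acc}
(Accessible Directions) The subspace $\cR$ is polynomially accessible for every $\alpha$. The subspace $\cK$ is accessible if $\alpha\ge1/2$, and polynomially accessible if $\alpha>1/2$.
\end{lem}

\begin{proof}
The first three steps give the claim for $\cR$. Together with the fourth they give the claims for $\cK$.

\emph{Step 1: $\ran B_1$ is polynomially accessible.} Fix $w\in\R^m$ and use $u=w/s$ on $[0,D(s))$. Outside the event in \eqref{tail}, the duration is at most $2s$, and \eqref{voc} gives the final state $B_1w+O(s^{1-\alpha})$.

\emph{Step 2: $\cK_0$ is polynomially accessible.} The Gramian $G(t)=\int_0^te^{rA_0}B_0B_0^\top e^{rA_0^\top}dr$ is analytic in $t$, and invertible on $\cK_0$ for $t>0$. Its inverse on $\cK_0$ therefore grows at most like a power of $1/t$ as $t\to0$. The control $r\mapsto B_0^\top e^{(t-r)A_0^\top}G(t)^{-1}v$ steers $\dot y=A_0y+B_0u$ from $0$ to $v\in\cK_0$ in time $t$.

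Let $\sigma$ be the time of the first jump of $D$ larger than $a$, and put $\tau=D(\sigma)$. Use zero control until $E$ has first been constant for $a$ units of time. This happens at the stopping time $D(\sigma-)+a$. Then apply the above control with $t=a^2$, cutting it off at $\tau$ if necessary, and use zero control afterwards. We have
\[
\E\sigma=\Gamma(1-\alpha)a^\alpha,\qquad \E D(\sigma-)=\frac{\alpha a}{1-\alpha},\qquad \PP(\Delta D(\sigma)>ra)=r^{-\alpha}\quad(r\ge1).
\]
Outside an event of probability $O(a^{\alpha/2})$, it follows that $\sigma+D(\sigma-)\le a^{\alpha/2}$ and $a+a^2\le\Delta D(\sigma)\le a^{1/2}$. The steering is then completed inside the trap, the duration is $O(a^{\alpha/2})$, and the final state is $v+O(a^{1/2}|v|)$.

\emph{Step 3: both properties pass from $V$ to $A_1V$.} Fix $v\in V$. Perform an $s^2$-kick by $v/s$, use zero control until time $D(s)$ of the restarted clock, and perform an $s^2$-kick by $-v/s$. Outside an event of probability $O(s^{(1-\alpha)^2})$, both kicks succeed and the fundamental matrix over the wait is $I+sA_1+O(s^{2-\alpha})$, by \eqref{tail} and \eqref{phi}. The duration is then $O(s)$ and the final state is $A_1v+O(s^{1-\alpha})$. In the polynomial case the control is $O(s^{-2M-1})$.

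\emph{Step 4: accessibility passes from $V$ to $A_0V$ if $\alpha\ge1/2$, and polynomial accessibility does so if $\alpha>1/2$.} By Step 3 we may enlarge $V$ to be $A_1$-invariant. Fix $v\in V$ and a small $h>0$. A \emph{round} has three parts.
\begin{enumerate}
\item Perform an $h^2$-kick by $v/h$.
\item Use zero control until time $D(E_h)$ of the restarted clock. This takes calendar time $h(1+\xi)$, with $\xi$ as in \eqref{over}. Let $s$ be the increase of $E$ during the wait.
\item Perform an $h^2$-kick by $-e^{sA_1}v/h\in V$.
\end{enumerate}
Call the round good if both kicks succeed, $1+\xi\le h^{-\alpha/4}$ and $s\le h^{\alpha/2}$. With $\kappa=\alpha^2/4$, this has probability $1-O(h^\kappa)$. A good round has duration $O(h^{\alpha/2})$. If it starts from zero, then by \eqref{phi} the state after the wait is
\[
e^{sA_1}v/h+(1+\xi)A_0v+O(h^{\alpha/4}).
\]
Its final state is therefore $(1+\xi)A_0v+O(h^\kappa)$.

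The error $\xi A_0v$ is not small, but it is observed and can be corrected. Run successive rounds with the same $h$. Their overshoots $\xi_k$ are independent with law \eqref{over}, which does not depend on $h$. Multiply the control of round $k$ by $c_{k-1}$, where
\[
c_0=1,\qquad c_k=-\xi_kc_{k-1},\qquad\text{so that}\quad c_{k-1}(1+\xi_k)=c_{k-1}-c_k .
\]
For small $a>0$ let $N=\min\{k:|c_k|\le a\}$. If $\alpha=1/2$, then $\log\xi$ is symmetric and nondegenerate, so $N<\infty$ almost surely. If $\alpha>1/2$, put $\gamma=\alpha-1/2$. Then $\E\xi^\gamma=\sin\pi\alpha<1$, so $|c_k|^\gamma$ is a supermartingale and
\begin{equation}\label{poly}
\PP(N>K)\le a^{-\gamma}(\sin\pi\alpha)^K,\qquad \PP\big(\sup_k|c_k|>Q\big)\le Q^{-\gamma}.
\end{equation}
In either case we can choose an integer $K\geq 1$ and $Q\ge1$, independently of $h$, such that
\[
\PP(N>K)\le a,\qquad \PP\big(\max_{k\le K}|c_k|>Q\big)\le a .
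\]
Define $h$ by $K^2Qh^\kappa=a$ and stop after $N\wedge K$ rounds.

Outside an event of probability $O(a)$, all rounds performed are good, $N\le K$, and $|c_k|\le Q$ for $k\le N$. The duration is then $O(Kh^\kappa)=O(a)$. If $\tau_k$ is the end of round $k$, superposition gives the final state
\[
\sum_{k=1}^N\Phi(\tau_N,\tau_k)\big[(c_{k-1}-c_k)A_0v+O(Qh^\kappa)\big]
=(1-c_N)A_0v+O(K^2Qh^\kappa)=A_0v+O(a).
\]
This proves accessibility. If $\alpha>1/2$, then \eqref{poly} allows $K=\lceil1/a\rceil$ and $Q=a^{-1/\gamma}$ for small $a$. For polynomially accessible $V$ the control is $O(Qh^{-2M-1})$, which is then bounded by a fixed power of $1/a$.
\end{proof}

\section{Time-changed Controllability Problem}

In this section we classify the systems \eqref{sys}. We call the system \emph{null controllable} if
\begin{equation}
\sup_{u\in\cA}\PP\big(X(T)=0\big)=1\qquad\text{for all }x\in\R^n,\ T>0,
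\end{equation}
and \emph{approximately null controllable} if
\begin{equation}\label{app}
\sup_{u\in\cA}\PP\big(|X(T)|\le\varepsilon\big)=1\qquad\text{for all }x\in\R^n,\ T>0,\ \varepsilon>0 .
\end{equation}
It is \emph{null controllable with foresight} if, for all $x$ and $T>0$, some RCLL control measurable with respect to the whole path of $E$ gives $X(T)=0$ almost surely. The filtration of \cite{NN} permits such controls.

The subspace $\cR$ is $A_1$-invariant. Hence, if $\cR\ne\R^n$, there are a nonzero complex row vector $\ell$ and $\lambda\in\mathbb{C}$ with
\begin{equation}\label{ell}
\ell\cR=\{0\},\qquad \ell A_1=\lambda\ell .
\end{equation}

\begin{tm}\label{obs}
(Obstruction Theorem) Let $\alpha\le1/2$ and $n\ge2$. Suppose that $\ell$ satisfies \eqref{ell} and $\ell x\ne0$. Then for every $u\in\cA$, almost surely $X(t)\ne0$ for all $t\ge0$. If $\alpha<1/2$, then for every $T>0$ and $0<\gamma<(1-2\alpha)/(n-1)$ there is $C$ such that
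\begin{equation}\label{bound}
\sup_{u\in\cA}\PP\Big(\min_{t\le T}|X(t)|\le\varepsilon\Big)\le C\Big(\frac{\varepsilon}{|\ell x|}\Big)^\gamma\qquad\text{for all }\varepsilon>0 .
\end{equation}
\end{tm}

\begin{proof}
By \eqref{ell}, $\ell B_1=0$ and $\ell e^{hA_0}B_0=0$ for every real $h$. Thus $d(\ell X)=\ell A_0X\,dt+\lambda\ell X\,dE_t$. For $g=D(s-)\le t\le D(s)$, variation of constants gives
\begin{equation}\label{trap}
\ell X(t)=\ell e^{(t-g)A_0}X(g),\qquad \ell X(g)=\ell e^{-(t-g)A_0}X(t).
\end{equation}
Fix $T$ and use the notation of Lemma \ref{ineq}. Define
\[
f_s(h)=\ell e^{hA_0}X(D(s)),\qquad Z(s)=f_s(0).
\]
These processes are RCLL and $(\cH_s)$-adapted. The $dt$ integral in the equation for $\ell X$ is an absolutely convergent sum over traps. Therefore
\begin{equation}\label{Z}
Z(s)=\ell x+\lambda\int_0^sZ(r)\,dr+\sum_{0<r\le s}\big[f_{r-}(\Delta D(r))-f_{r-}(0)\big].
\end{equation}

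For $0<\eta<|\ell x|$ and $R>\|f_0\|$, let
\[
\sigma_\eta=\inf\{s:|Z(s)|\le\eta\},\qquad \sigma^R=\inf\{s:\|f_s\|>R\},\qquad \zeta=\inf\{s:\Delta D(s)>T\}.
\]
Put $c=C_*+|\lambda|$ and consider
\[
Y(s)=e^{-cs}\,\Psi(Z(s))\,1_{\{s<\zeta\}},\qquad\text{stopped at }\sigma_\eta\wedge\sigma^R .
\]
Up to and including this stopping time, $|f_{s-}(0)|\ge\eta$ and $\|f_{s-}\|\le R$. A jump of $D$ of size at most $T$ thus leaves $|Z|\le R$, so $Y\ge0$. Almost surely no such jump takes $Z$ to zero, because $f_{s-}$ is predictable and has finitely many zeros in $[0,T]$, while $\Pi$ has no atoms.

Apply the change of variables formula to \eqref{Z}. The continuous part of $Y$ has derivative at most $(|\lambda|-c)Y$. By the compensation formula and Lemma \ref{ineq}, its jump part has integrable variation on bounded intervals, and a compensator with density at most $C_*Y(s-)$. Here the jump to zero at $\zeta$ only decreases $Y$. Hence the stopped process $Y$ is a supermartingale.

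Take $\eta=C_1\varepsilon$, where $C_1>\max_{0\le h\le T}|\ell e^{-hA_0}|$ and $\varepsilon$ is small enough that $\eta<|\ell x|$. Suppose $|X(t)|\le\varepsilon$ for some $t\le T$. Then $t>0$, and \eqref{trap} gives $|Z(E_t-)|<\eta$. It follows that $\sigma_\eta<E_T\le\zeta$. Optional stopping now yields, for every $S>0$,
\begin{equation}\label{est}
\PP\Big(\min_{t\le T}|X(t)|\le\varepsilon\Big)\le e^{cS}\frac{\Psi(\ell x)}{\Psi(\eta)}+\PP(\sigma^R\le S)+\PP(E_T>S).
\end{equation}
Let $\varepsilon\to0$, then $R\to\infty$, then $S\to\infty$. Since $T$ is arbitrary, this proves the first assertion.

If $\alpha<1/2$, then $\Psi$ does not depend on $R$, and we let $R\to\infty$ in \eqref{est}. Choose $S$ so that $e^{cS}=(|\ell x|/\eta)^{\theta-\gamma}$. The first term equals $(\eta/|\ell x|)^\gamma$. The last is at most a constant multiple of it, since $E_T$ has all exponential moments. This gives \eqref{bound}, which is trivial when $C_1\varepsilon\ge|\ell x|$.
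\end{proof}

\begin{tm}\label{main}
(Time-Changed Kalman Theorem) Consider \eqref{sys} under Assumption \ref{na}.
\begin{enumerate}
\item[(i)] If $\alpha>1/2$, null controllability and approximate null controllability are each equivalent to $\cK=\R^n$.
\item[(ii)] If $\alpha=1/2$, null controllability is equivalent to $\cR=\R^n$, and approximate null controllability is equivalent to $\cK=\R^n$.
\item[(iii)] If $\alpha<1/2$, each of the two properties is equivalent to $\cR=\R^n$.
\item[(iv)] For every $\alpha$, null controllability with foresight is equivalent to $\cK=\R^n$.
\end{enumerate}
If the system is null controllable, then for every $x$ some $u\in\cA$ brings the state to zero in an almost surely finite time and keeps it there.
\end{tm}

\begin{proof}
\emph{Necessity.} If $x\notin\cK$, the image of $X(t)$ in $\R^n/\cK$ solves an uncontrolled linear equation. It is never zero and does not depend on $u$. So all three properties require $\cK=\R^n$. If $\cK=\R^n$ and $\cR\ne\R^n$, then $n\ge2$, and Theorem \ref{obs} gives the remaining necessary conditions.

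\emph{Approximate null controllability.} By Lemma \ref{acc}, we may assume that $\R^n$ is accessible. Perform a $\delta$-kick by $-x$, with $\delta<T$, and then use zero control. With probability at least $1-\delta$ we have $|X(T)|\le C\delta|x|e^{C\chi(T)}$. Letting $\delta\to0$ proves \eqref{app}.

\emph{Null controllability.} By Lemma \ref{acc}, we may assume that $\R^n$ is polynomially accessible. Let $\delta<\min\{T,1/2\}$, $\delta_k=2^{-k}\delta$ and $x_0=x$. At step $k\ge1$, perform a $\delta_k$-kick by $-x_{k-1}$ and call the resulting state $x_k$. Switch the control off after the first failed kick. With probability at least $1-\delta$ no kick fails. In that case \eqref{effect} gives $|x_k|\le C\delta_k|x_{k-1}|$, so
\[
|x_k|\le(C\delta)^k\,2^{-k(k+1)/2}\,|x| .
\]
The control during step $k$ is bounded by $\delta_k^{-M}|x_{k-1}|$, which tends to zero. The end times increase to some $\tau_\infty\le\delta$. Setting $u=0$ from $\tau_\infty$ onward gives an adapted RCLL control. By continuity $X(\tau_\infty)=0$, and hence $X(T)=0$.

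A failed kick ends at a finite renewal time, at which the whole procedure can be restarted from the current state. Each attempt succeeds with conditional probability at least $1-\delta$, so almost surely only finitely many are needed. This proves the last assertion of the theorem.

\emph{Foresight.} Assume $\cK=\R^n$, and fix $T$ and a path of $E$. Suppose that a row vector $p_T$ annihilates every state reached from zero at time $T$ by a polynomial control. Put $p(t)=p_T\Phi(T,t)$, so that
\[
dp=-pA_0\,dt-pA_1\,dE_t .
\]
By \eqref{voc} and the Weierstrass theorem, the measure $pB_0\,dt+pB_1\,dE_t$ vanishes on $[0,T]$. Its two parts are mutually singular, so both vanish. Let $\cZ$ be the support of the restriction of $dE_t$ to $[0,T]$. It is nonempty, has no isolated points, and has Lebesgue measure zero. By continuity of $p$, the subspace
\[
V=\{v:\ p(t)v=0\text{ for all }t\in\cZ\}
\]
contains the ranges of $B_0$ and $B_1$.

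Let $v\in V$ and $g=pv$. A continuous function of bounded variation satisfies $1_{\{g=0\}}dg=0$, as one sees by applying the chain rule to $\varepsilon\arctan(g/\varepsilon)$ and letting $\varepsilon\to0$. Hence $0=1_{\cZ}\,dg=-pA_1v\,dE_t$, and $A_1v\in V$. It follows that $g$ is $C^1$ with $g'=-pA_0v$. Since $g$ vanishes on $\cZ$, which has no isolated points, so does $g'$. Thus $A_0v\in V$.

We conclude that $V\supset\cK=\R^n$, so $p_T=0$. Polynomial controls therefore reach every state from zero. To choose a control measurably, enumerate the $n$-tuples of controls $t^je_i$, with $e_i$ the coordinate vectors of $\R^m$, and take the first tuple whose end states form a basis. Use the linear combination whose end state is $-\Phi(T,0)x$.
\end{proof}

\begin{rk}
Probability one at a fixed deadline cannot be required in general. Let $B_0=0$, $x\ne0$, $u\in\cA$, and $\sigma=1\wedge\inf\{s:|X(D(s))|\le|x|/2\}$. The expected number of jumps of $D$ larger than $T$ in $(0,\sigma]$ is $\Pi((T,\infty))\,\E\sigma>0$. If such a jump occurs, then $E_T\le\sigma$. With $g=D(E_T-)$ we then have $X(T)=e^{(T-g)A_0}X(g)\ne0$.
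\end{rk}

\begin{exmp}\label{chain}
(The Time-Changed Chain of Integrators) For $n\ge2$, with $X_{n+1}=0$, consider
\begin{equation}\label{ch}
dX_1=X_2\,dt,\qquad dX_i=X_{i+1}\,dt+u_i\,dE_t\quad(2\le i\le n).
\end{equation}
Here $\cK=\R^n$ and $\cR=\{x:x_1=0\}$. With foresight the system is always null controllable. Without it, the system is null controllable exactly when $\alpha>1/2$, and approximately so exactly when $\alpha\ge1/2$. The order of the clocks matters: the system $dX_1=X_2\,dE_t$, $dX_2=u\,dt$ has $\cR=\R^2$ and is null controllable for every $\alpha$.

The chain also shows that the range of exponents in Theorem \ref{obs} cannot be extended beyond $\theta=(1-2\alpha)/(n-1)$. We claim that for $\alpha<1/2$ and $x_1\ne0$,
\begin{equation}\label{sharp}
\sup_{u\in\cA}\PP\big(|X(T)|\le\varepsilon\big)=\varepsilon^{\theta+o(1)}\qquad\text{as }\varepsilon\to0 .
\end{equation}
The upper bound is \eqref{bound} with $\ell x=x_1$. For the lower bound, fix $h>0$ and an integer $K$. Let $w\in\R^n$ list the derivatives of orders $0,\dots,n-1$ of $(1-t/h)^{n-1}$ at $t=0$. From the current state $y$, perform a $\delta$-kick by $y_1w-y\in\cR$, and use zero control until time $D(E_h)$ of the restarted clock. Apart from the error of the kick, this multiplies the first coordinate by $(-\xi)^{n-1}$.

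Repeat this $N\wedge K$ times, where
\[
N=\inf\{k:\ |x_1|(\xi_1\cdots\xi_k)^{n-1}<\varepsilon/2\}.
\]
Then remove the last $n-1$ coordinates by one more kick and switch the control off. Every point of the first coordinate axis is an equilibrium. The law of the overshoots depends on neither $\delta$ nor $h$. So, for fixed $h$ and $K$, the accumulated error tends to zero in probability as $\delta\to0$. If all kicks succeed, the procedure ends by time $(K+1)\delta+h\sum_{k\le K}(1+\xi_k)$. Letting $\delta\to0$, then $h\to0$, then $K\to\infty$, we see that the supremum in \eqref{sharp} is at least $\PP(N<\infty)$.

We finish with Cram\'er's estimate \cite[Section XII.5]{F}. If a random walk has non-lattice steps $\omega$ with $\E e^{\beta\omega}=1$ and $\E|\omega|e^{\beta\omega}<\infty$ for some $\beta>0$, then the probability that it ever exceeds $r$ is asymptotic to a positive multiple of $e^{-\beta r}$. By \eqref{over}, this applies to $\omega=-\log\xi$ with $\beta=1-2\alpha$. Taking $r=\log(2|x_1|/\varepsilon)/(n-1)$ gives $\PP(N<\infty)\ge c\,\varepsilon^\theta$ for some $c>0$ and all small $\varepsilon$. This proves \eqref{sharp}.
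\end{exmp}

\section{A More General Time-changed Controllability Problem}

We first add noise to \eqref{sys}:
\begin{equation}\label{noisy}
dX(t)=\big(A_0X(t)+B_0u(t)\big)dt+\big(A_1X(t)+B_1u(t)\big)dE_t+dL(E_t).
\end{equation}
Here $L$ is an $\R^n$-valued L\'evy process independent of $D$, the pair $(D,L)$ is an $(\cH_s)$-L\'evy process, and $L(E_t)$ is $(\cF_t)$-adapted. This covers the Brownian and compensated Poisson terms in the regulator problem of \cite{NN}. It does not cover noise coefficients that depend on the state or the control.

\begin{tm}\label{noise}
(Additive L\'evy Noise) System \eqref{noisy} is approximately null controllable, in the sense of \eqref{app}, if and only if either $\alpha\ge1/2$ and $\cK=\R^n$, or $\alpha<1/2$ and $\cR=\R^n$.
\end{tm}

\begin{proof}
Write $X=X^\circ+\Xi$. Here $X^\circ$ solves \eqref{sys} with the same control and initial state, and $\Xi$ solves \eqref{noisy} with zero control and zero initial state.

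Suppose that the rank condition fails. The necessity part of the proof of Theorem \ref{main} gives $x$ and $\varepsilon>0$ with $\PP(|X^\circ(1)|\le\varepsilon)\le1/3$ for all $u\in\cA$. By linearity, the same bound holds with initial state $rx$ and radius $r\varepsilon$. Choose $r$ so large that $\PP(|\Xi(1)|>r\varepsilon-1)\le1/3$. From $rx$, every control then gives $\PP(|X(1)|\le1)\le2/3$.

Conversely, suppose that the condition holds, so that $\R^n$ is accessible. Fix $S>0$ and $0<\delta<\eta<1/2$. Put $K=\lceil S/\eta\rceil$ and $t_k=D(k\eta)$. At each $t_k$ with $0\le k\le K$, start a $\delta$-kick by $-X(t_k)$, and cut it off at $t_{k+1}$ if it has not ended. A successful kick ends at a time $\tau_k$ with $E_{\tau_k}\le k\eta+\delta$, so it is not cut off. All kicks succeed with probability at least $1-(K+1)\delta$.

Let $\Xi_k$ solve \eqref{noisy} with zero control, starting from zero at $t_k$. It does not depend on $\delta$. When all kicks succeed, superposition and \eqref{effect} give
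\[
|X(t)-\Xi_k(t)|\le C\delta\,e^{C\chi(t)}\,|X(t_k)|,\qquad \tau_k\le t\le t_{k+1}.
\]
By induction, $X(t_{k+1})\to\Xi_k(t_{k+1})$ in probability as $\delta\to0$. Let $j=\lfloor E_T/\eta\rfloor$. Since $E_T$ has no atoms, $\PP(E_T\le j\eta+\delta)\to0$. Hence $X(T)\to\Xi_j(T)$ in probability on $\{E_T<S\}$. By Gronwall's inequality,
\[
|\Xi_j(T)|\le e^{C\chi(T)}\sup_{j\eta\le s\le E_T}|L(s)-L(j\eta)| .
\]
The right side tends to zero almost surely as $\eta\to0$, because $L$ is almost surely continuous at the independent time $E_T$. Letting $S\to\infty$ proves \eqref{app}.
\end{proof}

Next we allow nonlinear drifts, without noise:
\begin{equation}\label{nl}
dX(t)=\mu(X(t),u(t))\,dt+b(X(t),u(t))\,dE_t .
\end{equation}
Assume that $\mu,b:\R^n\times\R^m\to\R^n$ are globally Lipschitz, are $C^2$ near the origin, and vanish at the origin. The linearization of \eqref{nl} is \eqref{sys} with $A_0=\mu_x$, $B_0=\mu_u$, $A_1=b_x$ and $B_1=b_u$, evaluated at the origin.

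\begin{tm}\label{lin}
(Linearization Theorem) Suppose that the linearization of \eqref{nl} is null controllable. Then for all $T,\varepsilon>0$ there is $r>0$ such that, whenever $|X(0)|\le r$, some $u\in\cA$ gives $\PP(X(T)=0)\ge1-\varepsilon$.
\end{tm}

\begin{proof}
By Theorem \ref{main} and Lemma \ref{acc}, $\R^n$ is polynomially accessible for the linearization. Use its kicks as in the proof of Theorem \ref{main}, with $\delta_k=2^{-k}\delta$, where $x_k$ is now the state of \eqref{nl} after step $k$. Success is still defined by the linear system, so no kick fails with probability at least $1-\delta$.

During a successful step $k$, the control is bounded by $\delta_k^{-M}|x_{k-1}|$. By Gronwall's inequality, the state is bounded by a constant multiple of this. The assumptions imply that $\mu$ and $b$ differ from their linear parts by at most $C(|x|+|u|)^2$ everywhere. Thus \eqref{voc} and \eqref{effect} give
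\[
|x_k|\le C\delta_k|x_{k-1}|+C\delta_k^{-2M}|x_{k-1}|^2 .
\]
Choose $\delta<\min\{T,\varepsilon,1/2\}$ with $2C\delta\le2^{-2M-1}$, and put $r=\delta_1^{2M+1}$. If $|x_{k-1}|\le\delta_k^{2M+1}$, then
\[
|x_k|\le2C\delta_k|x_{k-1}|\le\delta_{k+1}^{2M+1}.
\]
When no kick fails, this holds for every $k$ by induction. The control during step $k$ is then at most $\delta_k^{M+1}$. Both the control and the state tend to zero at a time $\tau_\infty\le\delta$, after which we set $u=0$.
\end{proof}

\begin{exmp}
(A Pendulum with an Intermittent Actuator) Let $X_1$ be the angle of a pendulum from the upright position. Suppose that the torque acts through the clock $E$:
\[
dX_1=X_2\,dt,\qquad dX_2=\sin X_1\,dt+u\,dE_t .
\]
The linearization has $\cK=\R^2$ and $\cR=\{x:x_1=0\}$. If $\alpha>1/2$, Theorem \ref{lin} shows that a sufficiently small displacement can be removed exactly, by any given deadline and with any given probability less than one.

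For the linearized pendulum with a noisy actuator, let $W$ be an independent Brownian motion and consider
\[
dX_1=X_2\,dt,\qquad dX_2=X_1\,dt+u\,dE_t+dW_{E_t},\qquad
J(u)=-\E\big[\min\{|X(T)|^2,1\}\big].
\]
By Theorem \ref{noise}, $\sup_{u\in\cA}J(u)=0$ for all initial states and all $T>0$ if and only if $\alpha\ge1/2$.
\end{exmp}

\end{document}
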